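# Triple junction densities and the convex envelope of the three-label partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perimeter of partitions has a true convex envelope and a computable "local" one, studied by Chambolle, Cremers and Pock. For two labels they agree, by the coarea formula. We ask at which mixtures $v$ they agree for three labels, with surface tensions satisfying the strict triangle inequalities. Suppose that $v$ is $C^2$, has positive components, and that the optimal decomposition of its gradient uses all three interfaces. We show, in any dimension, that the envelopes agree on small balls if and only if an explicit density of triple junctions is a nonnegative multiple of $\mathrm dv_1\wedge \mathrm dv_2$. In the plane, when $v$ is also nearly affine with small oscillation, and in particular on small discs, we compute the true envelope exactly. It differs from the local one by the value of an obstacle problem.

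## 1 Introduction

### 1.1 Contribution

Chambolle, Cremers and Pock [5] attach two convex functionals to the perimeter $\mathcal J$ of partitions. The first is the convex envelope $\mathcal J^{**}$, for which they give estimates but no formula. The second is a local functional $J\le\mathcal J^{**}$, dual to the paired calibrations of [4, 13], which can be minimized numerically.

The equality $J(v)=\mathcal J^{**}(v)$ means that the mixture $v$ is an average of partitions whose average perimeter is $J(v)$. In other words, $v$ satisfies a coarea formula. With two labels every $v$ does. Which mixtures of three labels do, and what is $\mathcal J^{**}(v)$ for the others?

We answer this for $C^2$ mixtures with positive components. The local functional splits $\nabla v$ optimally into three fields $a_1,a_2,a_3$, one for each type of interface. In a region where one of them vanishes, thresholding gives a coarea formula. Where none vanishes, we call $v$ *branching*. There the three fields have the same curl, which plays the role of a density of triple junctions. We prove the following.

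- In any dimension, a branching mixture satisfies the coarea formula on small balls if and only if $\mathrm da_1=\rho\,\mathrm dv_1\wedge \mathrm dv_2$ with $\rho\ge0$ (Theorem 4.1). In the plane this is one inequality on second derivatives. In higher dimensions it also imposes equations.
- On a smooth convex planar domain, let $v$ be $C^2$-close to a branching affine map, with oscillation small compared with its components. Then $\mathcal J^{**}(v)$ is obtained from $J(v)$ by adding one constraint, on the sign of the curl. Equivalently, the gap is given by a scalar obstacle problem (Theorem 5.2).
- On a disc of radius $r$ around a branching point the gap is $cr^4+o(r^4)$, with an explicit $c\ge 0$ (Corollary 5.3).

We obtain no formula for $\mathcal J^{**}$ at arbitrary mixtures, and we do not treat four or more labels.

The closest earlier results are of two kinds. Lellmann, Lenzen and Schnörr [14], building on [10], prove an *approximate* coarea formula for all mixtures, which loses a factor $2$ for equal tensions. Lavenant [12] identifies such convex envelopes with multimarginal transport problems, and explains their difference from local envelopes by a failure of additivity. For the Dirichlet energy, obstructions to superposition are discussed in [11]. These works do not characterize equality for partitions or evaluate the gap. When the directions of the $a_i$ are constant, our criterion is a local form of the sign condition in the Williams–Daly–Zachary theorem of discrete choice theory [15].

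The main tool is an inequality for arbitrary planar partitions (Lemma 3.2). It says that junctions of the wrong orientation must be paid for by badly tilted interfaces. This lets us use calibrations whose three fields do not sum to zero. Absorbing the error of an inexact calibration into a tilt term is an idea of Fischer, Hensel, Laux and Simon [6], who used it to prove local minimality of flat partitions; see also [16].

### 1.2 The two envelopes

Labels are counted modulo $3$. The interface between $i$ and $i+1$ has tension $\sigma_i$, and we always assume
$$\sigma_i<\sigma_{i+1}+\sigma_{i+2},\qquad i=1,2,3 .$$
The minimal partition problem is the case $\sigma_i=1$.

Let $U\subset\mathbb R^d$, $d\ge2$, be bounded, convex and open. We identify a partition of $U$ into three sets of finite perimeter with $\chi=(\chi_{E_1},\chi_{E_2},\chi_{E_3})$. Let $\Sigma_i=U\cap\partial^*E_i\cap\partial^*E_{i+1}$, and let $\nu_i$ be its unit normal pointing into $E_{i+1}$. Set
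$$\mathcal J(\chi;U)=\sum_i\sigma_i\mathcal H^{d-1}(\Sigma_i),$$
and $\mathcal J=+\infty$ on the rest of $L^2(U;\mathbb R^3)$. Its convex lower semicontinuous envelope is $\mathcal J^{**}(\cdot\,;U)$. We omit $U$ when it is clear.

Let $p=(p_1,p_2,p_3)\in(\mathbb R^d)^3$ with $\sum_i p_i=0$. A *splitting* of $p$ is a triple $(b_i)$ with
$$p_i=b_{i-1}-b_i .$$
Two splittings differ by adding one vector to all three components. Let $S=\{z\in\mathbb R^3_+:\sum_i z_i=1\}$. The local envelope of [5, (30) and Section 6.1] is
$$J(v;U)=\int_U\Psi(Dv),\qquad \Psi(p)=\min_{\text{splittings}}\sum_i\sigma_i|b_i|,\qquad v\in BV(U;S). \tag{1}$$
It is convex, lower semicontinuous, and equal to $\mathcal J$ on partitions. We say that $v$ *satisfies the coarea formula in $U$* if $J(v;U)=\mathcal J^{**}(v;U)$.

### 1.3 Outline

Section 2 describes the case of equality in terms of random partitions. Section 3 contains two planar tools: a construction of random partitions, and the junction inequality. We prove the coarea criterion in Section 4 and the formula for $\mathcal J^{**}$ in Section 5. The appendix solves the obstacle problem.

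## 2 Preliminaries

### 2.1 Partitions and random partitions

We refer to [1] for $BV$ functions. For any partition, the measures $\nu_i\mathcal H^{d-1}\llcorner\Sigma_i$ form a splitting of $D\chi$.

By [3], every partition of $U$ is an $L^1$ limit of polyhedral partitions whose total interface area converges. Reshetnyak's continuity theorem [1, Theorem 2.39] then gives convergence of $\int_{\Sigma_i}f(x,\nu_i)\,d\mathcal H^{d-1}$ for each $i$ and each bounded continuous $f$.

A *random partition* is a probability measure on the set of partitions, and $\mathbb E$ denotes expectation. The next fact is standard; compare [12, Theorem 3.9].

**Lemma 2.1.** *We have $\mathcal J^{**}(v)=\inf\{\mathbb E\,\mathcal J(\chi):\mathbb E\chi=v\}$, and the infimum is attained when it is finite.*

*Proof.* The right-hand side is convex and at most $\mathcal J$. The sublevel sets of $\mathcal J$ are compact in $L^2$, so by Prokhorov's theorem the right-hand side is lower semicontinuous, and attained when finite. Hence it is at most $\mathcal J^{**}$. The opposite inequality is Jensen's. □

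If $\mathbb E\chi=v$ and $\mathbb E\,\mathcal J(\chi)<\infty$, then $Dv=\mathbb E\,D\chi$ as finite measures on $U$.

### 2.2 The optimal splitting

Suppose that a minimizing splitting $(a_i)$ in (1) has no zero component. Optimality then means that
$$n_i=\sigma_i\frac{a_i}{|a_i|}\qquad\text{satisfy}\qquad n_1+n_2+n_3=0. \tag{2}$$
By the strict triangle inequalities the $n_i$ are pairwise independent. The Hessian of $c\mapsto\sum_i\sigma_i|a_i+c|$ at $0$,
$$H(p)=\sum_i\frac{\sigma_i}{|a_i|}\Big(I-\frac{a_i\otimes a_i}{|a_i|^2}\Big), \tag{3}$$
is therefore positive definite.

It follows that the minimizer in (1) is unique for every $p$. Indeed, a segment of minimizers would contain one with no zero component, and such a minimizer is isolated. We write $a_i(p)$ for the minimizer. It is continuous in $p$, and $a_i(tp)=t\,a_i(p)$ for $t\in\mathbb R$.

We call $p$ *branching* if all $a_i(p)\neq0$, and we call $v$ branching where $\nabla v$ is. The set of branching $p$ is open, and the $a_i$ are smooth on it by the implicit function theorem. For equal tensions, $p$ is branching exactly when $p_1,p_2,p_3$ are the sides of a nondegenerate triangle with all angles below $120^\circ$. The $a_i$ then join its Fermat point to its vertices [5, Appendix C].

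For branching $p$ we have $n_1\wedge n_2=n_2\wedge n_3=n_3\wedge n_1\ne0$ and $p_1\wedge p_2=\sum_i a_i\wedge a_{i+1}$. Hence
$$a_i\wedge a_{i+1}\ \text{ is a positive multiple of }\ p_1\wedge p_2\neq0. \tag{4}$$
In particular the $a_i$ lie in the span of $p_1,p_2$.

### 2.3 The case of equality

For any vectors $N_1,N_2,N_3$ and any splitting $(b_i)$ of $p$,
$$\sum_iN_i\cdot b_i=N_3\cdot p_1-N_2\cdot p_2+(N_1+N_2+N_3)\cdot b_1. \tag{5}$$
Given bounded continuous fields $N_i$ on $U$, we set
$$L_N(u)=\int_U N_3\cdot Du_1-N_2\cdot Du_2,\qquad u\in BV(U;\mathbb R^3).$$

**Lemma 2.2.** *Let $v\in C^1(\overline U;S)$ be branching on $\overline U$, and write $a_i=a_i(\nabla v)$. Then $v$ satisfies the coarea formula in $U$ if and only if it is the mean of a random partition of finite expected energy such that, almost surely,*
$$\nu_i=a_i/|a_i|\qquad\mathcal H^{d-1}\text{-a.e. on }\Sigma_i,\quad i=1,2,3. \tag{6}$$
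*In that case $\mathbb E[\nu_i\mathcal H^{d-1}\llcorner\Sigma_i]=a_i\,dx$.*

*Proof.* Define $n_i(x)$ by (2). Let $\chi$ have mean $v$ and finite expected energy. By (5), $J(v)=L_n(v)=\mathbb E\,L_n(\chi)$. Applying (5) to $\chi$ gives
$$\mathbb E\,\mathcal J(\chi)-J(v)=\mathbb E\sum_i\int_{\Sigma_i}(\sigma_i-n_i\cdot\nu_i)\,d\mathcal H^{d-1}.$$
This vanishes exactly when (6) holds, so the first claim follows from Lemma 2.1.

Both $\mathbb E[\nu_i\mathcal H^{d-1}\llcorner\Sigma_i]$ and $a_i\,dx$ split $Dv$, so their difference does not depend on $i$. Under (6) it is parallel to $n_i$ for each $i$, and hence zero. □

In particular, the coarea formula passes from $U$ to any ball in $U$.

## 3 Triple junctions in the plane

In this section $\Omega\subset\mathbb R^2$ is bounded, convex and open. We write $z^\perp=(-z_2,z_1)$ and $\operatorname{curl}b=-\operatorname{div}b^\perp$. Thus
$$\int b^\perp\cdot\nabla Q=\int Q\operatorname{curl}b$$
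for test functions $Q$. The three fields of a splitting of a gradient have the same curl. For a triple junction at $x$ with labels $1,2,3$ in counterclockwise order, this curl is $\delta_x$.

### 3.1 Superposing junctions

The following construction decomposes vector fields into curves, in the spirit of [18]. The curves have to be assembled three at a time into partitions.

**Proposition 3.1.** *Let $\ell=\operatorname{diam}\Omega$ and $v\in C^1(\overline\Omega;S)$. Let $b_i\in C^1(\overline\Omega;\mathbb R^2)$ be a splitting of $\nabla v$ such that, on $\overline\Omega$ and for all $i$,*
$$|b_i|\le\Lambda,\qquad \det(b_i,b_{i+1})>0,\qquad m:=\operatorname{curl}b_i\ge0,\qquad v_i\ge7\Lambda\ell .$$
*Then $v$ is the mean of a random partition such that almost surely $\nu_i=b_i/|b_i|$ a.e. on $\Sigma_i$, and $\mathbb E\,\mathcal H^1(\Sigma_i)=\int_\Omega|b_i|$.*

*Proof.* **Step 1: one junction.** Let $X^i_t$ be the flow of $-b_i^\perp$, a field with divergence $m$ and no zeros. No half-trajectory stays in $\overline\Omega$. Otherwise the Poincaré–Bendixson theorem would give a closed orbit, which would enclose a zero. So the forward trajectory from $x\in\Omega$, stopped at $\partial\Omega$, is a simple arc $\gamma_i^x$.

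Two arcs $\gamma_i^x,\gamma_j^x$ meet only at $x$. Otherwise two subarcs would bound a region in $\overline\Omega$. The field $-b_i^\perp$ is tangent to one subarc and crosses the other always towards the same side. Its trajectories in the region, except possibly the one through $x$, would then be trapped in forward or backward time. This is impossible.

Since $\det(b_i,b_{i+1})>0$, the three arcs leave $x$ in counterclockwise order. They cut $\Omega$ into three regions, and we give the label $i+1$ to the region on the left of $\gamma_i^x$. The resulting partition $\chi^x$ has $\Sigma_i=\gamma_i^x$ and $\nu_i=b_i/|b_i|$.

**Step 2: averaging.** Let $t_i(y)$ be the backward exit time of $y$ from $\Omega$. The Jacobian of $X^i_{-t}$ at $y$ is $\exp(-\int_0^tm(X^i_{-s}y)\,ds)$. Changing variables for each $t$ gives, for bounded Borel $f$,
$$\int_\Omega m(x)\int_{\gamma_i^x}f\,d\mathcal H^1\,dx=\int_\Omega\theta_i\,f\,|b_i|\,dy, \tag{7}$$
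where
$$\theta_i(y)=1-\exp\Big(-\int_0^{t_i(y)}m(X^i_{-s}y)\,ds\Big)\in[0,1].$$
Thus $(\theta_ib_i)$ splits the gradient of $\int_\Omega\chi^x\,m(x)\,dx$. Moreover $\operatorname{curl}(\theta_ib_i)=m$, because each $\chi^x$ contributes $\delta_x$.

**Step 3: the remainder.** The field $(1-\theta_i)b_i$ is curl-free. It is therefore $\nabla\phi_i$ for a Lipschitz function with $0\le\phi_i\le\Lambda\ell$. For $0<s<\Lambda\ell$, let $\chi^{i,s}$ have label $i+1$ on $\{\phi_i>s\}$ and label $i$ elsewhere. By the scalar coarea formula, its interface has normal $b_i/|b_i|$ for a.e. $s$, and the lengths integrate to $\int(1-\theta_i)|b_i|$. Set
$$u=\int_\Omega\chi^x\,m(x)\,dx+\sum_i\int_0^{\Lambda\ell}\chi^{i,s}\,ds .$$
Then $Du=Dv$, so $v-u$ is a constant vector $c$.

By Stokes' theorem, $\int m\le\Lambda\,\mathcal H^1(\partial\Omega)\le\pi\Lambda\ell$. The total weight $\kappa$ of the partitions in $u$ is thus at most $(\pi+3)\Lambda\ell\le v_i$. Hence $c_i\ge0$ and $\sum_ic_i=1-\kappa$. Giving weight $c_i$ to the constant partition with label $i$ completes the random partition. □

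### 3.2 The cost of a junction with the wrong sign

Fix vectors $\bar n_1,\bar n_2,\bar n_3\in\mathbb R^2$ with $\sum_i\bar n_i=0$ and $\det(\bar n_1,\bar n_2)>0$. Given $\delta>0$, call a point of $\Sigma_i$ *bad* if $\big|\nu_i-\bar n_i/|\bar n_i|\big|\ge\delta$ there, and *good* otherwise. Let $\beta(\chi)$ be the total length of the bad points.

**Lemma 3.2.** *There are $\delta,C_0>0$, depending only on the $\bar n_i$, with the following property. For every partition $\chi$ of $\Omega$ and every $Q\in C^1(\overline\Omega)$ with $Q\ge0$ and $Q=0$ on $\partial\Omega$,*
$$\int_{\Sigma_1}\nu_1^\perp\cdot\nabla Q\,d\mathcal H^1\ \ge\ -C_0\,\|\nabla Q\|_\infty\,\beta(\chi). \tag{8}$$

*Proof.* Define $e_1,e_2,e_3\in\mathbb R^2$ by
$$\bar n_i\cdot e_i=-2,\qquad \bar n_j\cdot e_i=1\quad(j\ne i).$$
Then $\sum_ie_i=0$ and $\det(e_1,e_2)\det(\bar n_1,\bar n_2)=3$. So $e_1,e_2,e_3$ are the successive sides of an open triangle $\Delta$, traversed counterclockwise. Choose $\delta$ so that, at good points of $\Sigma_i$, each $\nu_i\cdot e_j$ has the sign of $\bar n_i\cdot e_j$, and $\nu_i\cdot\bar n_i\ge|\bar n_i|/2$.

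Along the approximation of Section 2.1, the left side of (8) converges. The bad directions form closed sets, so $\beta$ is upper semicontinuous along it. We may therefore assume that the interfaces are finitely many segments, meeting only at endpoints.

Orient the segments of $\Sigma_1$ by $-\nu_1^\perp$. For $z\in\Omega$, let $k_z$ be the number of them that start at $z$ minus the number that end there. The left side of (8) equals $\sum_zk_zQ(z)$.

**Step 1: covering.** Let $Z$ be the union of the closed bad segments and of all endpoints, and let $\varepsilon>0$. Cover $Z$ by finitely many triangles $T=x_T+s_T\Delta$, $s_T>0$, with
$$\sum_Ts_T\le C\beta(\chi)+\varepsilon. \tag{9}$$
If the closures of $T$ and $T'$ share a point $z$, replace them by $T+T'-z$. This is a triangle of the same form and of size $s_T+s_{T'}$, and it contains both. (This is the merging step of the vortex ball construction [8, 17].)

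After finitely many mergers the closures are disjoint, and (9) still holds. In particular no $\partial T$ meets $Z$. After small translations, no corner lies on an interface.

**Step 2: the sign of a triangle.** Consider the side of $T$ with direction $e_i$. Its intersection with $\Omega$ is a segment which crosses only good interfaces. By the choice of $\delta$, the only possible changes of label along it are
$$i+1\to i+2,\qquad i+2\to i,\qquad i+1\to i .$$
So the labels appear in the order $i+1,\ i+2,\ i$, possibly with omissions. In particular each side crosses $\Sigma_1$ at most once.

Suppose that $\overline T\subset\Omega$. The labels along $\partial T$ form a closed walk on $\mathbb Z/3$, and $\sum_{z\in T}k_z$ is its winding number. If this were negative, both $2\to1$ and $3\to2$ would occur. The first can occur only on the side $e_1$, which must then end with label $1$. The second can occur only on the side $e_2$, which must then start with label $3$. But $e_2$ starts where $e_1$ ends. Hence
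$$\sum_{z\in T}k_z\ge0\qquad\text{if }\overline T\subset\Omega. \tag{10}$$

**Step 3: the length inside a triangle.** By (5) and the divergence theorem,
$$\sum_i\int_{\Sigma_i\cap T}\bar n_i\cdot\nu_i\,d\mathcal H^1=\bar n_3\cdot D\chi_1(T\cap\Omega)-\bar n_2\cdot D\chi_2(T\cap\Omega)\le Cs_T,$$
because the convex set $T\cap\Omega$ has perimeter at most that of $T$. If $\beta_T$ denotes the bad length in $T$, it follows that
$$\mathcal H^1(\Sigma_1\cap T)\le C(s_T+\beta_T). \tag{11}$$

**Step 4: conclusion.** Choose $y_T\in\overline T\cap\overline\Omega$, on $\partial\Omega$ if possible, and put $f=Q-Q(y_T)$. Then $|f|\le\|\nabla Q\|_\infty\operatorname{diam}T$ on $\overline T\cap\overline\Omega$, and $f=0$ on $\overline T\cap\partial\Omega$. Either $Q(y_T)=0$ or (10) applies, so
$$\sum_{z\in T\cap\Omega}k_zQ(z)\ \ge\sum_{z\in T\cap\Omega}k_zf(z)\ \ge\ -\|\nabla Q\|_\infty\big(\mathcal H^1(\Sigma_1\cap T)+3\operatorname{diam}T\big).$$
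For the second inequality, integrate the derivative of $f$ along $\Sigma_1\cap T$, which meets $\partial T$ at most three times. Now sum over $T$, use (9) and (11), and let $\varepsilon\to0$. □

## 4 The coarea formula

### 4.1 The criterion

We return to dimension $d\ge2$ and identify vector fields with one-forms.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$ be open. Let $v\in C^2(\Omega;S)$ have positive components and be branching in $\Omega$, and write $a_i=a_i(\nabla v)$. The following are equivalent.*

*(i) Every point of $\Omega$ lies in a ball $B\Subset\Omega$ in which $v$ satisfies the coarea formula.*

*(ii) There is a function $\rho\ge0$ on $\Omega$ such that $\mathrm da_1=\rho\,\mathrm dv_1\wedge \mathrm dv_2$.*

*Proof.* **(i) implies (ii).** Fix $x_0$, a ball around it as in (i), and a random partition satisfying (6). Put $\omega=\mathrm dv_1\wedge \mathrm dv_2$. We first show that, at $x_0$,
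$$\omega(e,e')>0\quad\Longrightarrow\quad \mathrm da_1(e,e')\ge0. \tag{12}$$
We may take $e,e'$ to be the first two vectors of an orthonormal basis. Write $x=(s,y)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $P$ be the projection on the first factor.

By (2) and (4), Lemma 3.2 applies to $\bar n_i=Pn_i(x_0)$ and provides some $\delta$. Choose a product of balls $U\times U'$ around $x_0$ on which $Pn_i/|Pn_i|$ stays at distance less than $\delta$ from its value at $x_0$.

We now slice [1, Section 3.11]; for $d=2$ there is nothing to do. For a.e. $y$, the function $\chi(\cdot,y)$ is a partition of $U$. The measures $D_s\chi$ and $|D_s\chi|$ are the integrals in $y$ of $D\chi(\cdot,y)$ and $|D\chi(\cdot,y)|$. So the density $D_s\chi/|D_s\chi|$ agrees with that of almost every slice, and it determines both the type of an interface and its normal.

By (6), the $i$-th interface of almost every slice thus has normal $Pn_i/|Pn_i|$, and the slice has $\beta=0$. Moreover, the measures $\nu_1\mathcal H^1\llcorner\Sigma_1$ of the slices integrate to $P\nu_1\,\mathcal H^{d-1}\llcorner\Sigma_1$.

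Let $0\le Q\in C_c^\infty(U\times U')$. Apply (8) on each slice, integrate in $y$, and take expectations. By Lemma 2.2,
$$0\le\int(Pa_1)^\perp\cdot\nabla_sQ\,dx=\int Q\;\mathrm da_1(e,e')\,dx .$$
This proves (12).

Choose $u_1,u_2$ with $\omega(u_1,u_2)=1$, and let $w,w'\in\ker \mathrm dv(x_0)$. Then $\omega(u_1+\lambda w,\,u_2+\lambda'w')=1$ for all real $\lambda,\lambda'$. By (12),
$$\mathrm da_1(u_1,u_2)+\lambda\,\mathrm da_1(w,u_2)+\lambda'\,\mathrm da_1(u_1,w')+\lambda\lambda'\,\mathrm da_1(w,w')\ge0 .$$
So the last three coefficients vanish and the first is nonnegative. Since $u_1,u_2$ and $\ker\mathrm dv(x_0)$ span $\mathbb R^d$, this is (ii) at $x_0$.

**(ii) implies (i).** By (4) we can complete $s=(v_1,v_2)$ to a $C^2$ chart $(s,y)$ around $x_0$, with image a product of balls $U\times U'$. Also by (4), $a_1=g_1\,\mathrm ds_1+g_2\,\mathrm ds_2$ with $C^1$ coefficients. Condition (ii) says that $g_1,g_2$ do not depend on $y$ and that $\partial_1g_2-\partial_2g_1\ge0$.

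Hence each $a_i$ is the pull-back of a $C^1$ form $b_i$ on $U$. These forms split the gradient of $\iota(s)=(s_1,s_2,1-s_1-s_2)$. They have nonnegative curl, and $\det(b_i,b_{i+1})>0$ by (4).

Since all $v_i(x_0)>0$, Proposition 3.1 applies to $\iota$ once $U$ is small enough. Let $\chi$ be the resulting random partition of $U$. On a small ball around $x_0$, the random partition $\chi\circ(v_1,v_2)$ has mean $v$ and finite expected energy. Normals to reduced boundaries transform as covectors under the chart, so (6) holds. Lemma 2.2 gives (i). □

For planar mixtures of small amplitude the criterion is global.

**Corollary 4.2.** *Let $\Omega\subset\mathbb R^2$ be bounded, convex and open. Let $v\in C^2(\overline\Omega;S)$ be branching on $\overline\Omega$, with $v_i\ge7\operatorname{diam}\Omega\,\max_j\|a_j\|_\infty$ for all $i$. Then $v$ satisfies the coarea formula in $\Omega$ if and only if*
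$$\det(\nabla v_1,\nabla v_2)\,\operatorname{curl}a_1\ge0\quad\text{in }\Omega .$$

*Proof.* The coarea formula passes to balls, so Theorem 4.1 gives necessity. For sufficiency, reflect the domain if needed so that the determinant is positive, and apply Proposition 3.1 with $b_i=a_i$. □

**Remark 4.3.** Let $v$ be $C^2$ with positive components, and suppose that $a_3(\nabla v)=0$ in a ball. Then $\Psi(\nabla v)=\sigma_1|\nabla v_1|+\sigma_2|\nabla v_3|$ there. The coarea formula follows by thresholding as in [5, Proposition 3.1]: take $E_1=\{v_1>s\}$ and $E_3=\{v_3>1-s\}$, with $s$ uniform in $(0,1)$. The other two indices are treated in the same way. The only points not covered by this remark or by Theorem 4.1 lie on the boundaries of the three closed sets $\{a_j(\nabla v)=0\}$. They form a nowhere dense set.

### 4.2 Examples

**Quadratic mixtures.** Take $d=2$, $\sigma_i=1$, and unit vectors $\bar n_i$ at angles of $120^\circ$ in counterclockwise order. For $\kappa\in\mathbb R$, the fields
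$$a_i(x)=(1-\kappa\,\bar n_i^\perp\cdot x)\,\bar n_i \tag{13}$$
all have curl $\kappa$. So they split the gradient of a quadratic map $v$ with $v(0)=(\frac13,\frac13,\frac13)$, and by (2) they are optimal near $0$. This mixture satisfies the coarea formula on small discs around $0$ if $\kappa\ge0$, and on none of them if $\kappa<0$.

**Complementary colours.** In the plane, replace each $v_i$ by $(1-v_i)/2$. This preserves the sign of $\det(\nabla v_1,\nabla v_2)$ and reverses that of $\operatorname{curl}a_1$. So if $v$ is as in Theorem 4.1 and $\operatorname{curl}a_1(x_0)\ne0$, exactly one of the two mixtures satisfies the coarea formula near $x_0$. The same substitution turns the standard triple junction into the nonbinary solution of [5, Figure 6]. The obstruction in Theorem 4.1 is a diffuse version of that example.

**Higher dimensions.** Suppose that $d\ge3$ and that (ii) holds. We saw that the coefficients of the $a_i$ in the basis $\nabla v_1,\nabla v_2$ are locally constant on the level sets of $v$. These coefficients determine the linear relation (2) up to a factor, and hence the ratios $|a_i|/|a_j|$. The angles between the $a_i$ are fixed by the tensions.

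So the triangle with sides $\nabla v_1,\nabla v_2,\nabla v_3$ must keep its shape along each connected level set of $v$. In the language of [2], the level sets form a conformal foliation. If this shape varies along the level set through a point, the coarea formula fails in every small ball around that point.

## 5 The convex envelope in the plane

Let $\Omega\subset\mathbb R^2$ be bounded and convex, with $C^2$ boundary. Fix a branching $\bar p$ with $\det(\bar p_1,\bar p_2)>0$; the other sign is reduced to this one by a reflection. Let $\bar n_i$ be the corresponding vectors (2). Constants in this section depend only on $\Omega$, $\bar p$ and the tensions.

### 5.1 Calibrations with a junction potential

If $|N_i|\le\sigma_i$ and $\sum_iN_i=0$, then (5) gives $L_N\le J$. This is the usual bound by paired calibrations. For $\mathcal J^{**}$ the second condition can be weakened.

**Proposition 5.1.** *There is $\eta_0>0$ with the following property. Let $N_i\in C(\overline\Omega;\mathbb R^2)$ and $Q\in C^1(\overline\Omega)$ satisfy*
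$$|N_i|\le\sigma_i,\quad |N_i-\bar n_i|\le\eta_0,\quad \sum_iN_i=-(\nabla Q)^\perp,\quad Q\ge0,\quad Q|_{\partial\Omega}=0 .$$
*Then $L_N(u)\le\mathcal J^{**}(u)$ for every $u\in BV(\Omega;S)$.*

*Proof.* By (5), every partition satisfies
$$\mathcal J(\chi)-L_N(\chi)=\sum_i\int_{\Sigma_i}(\sigma_i-N_i\cdot\nu_i)\,d\mathcal H^1+\int_{\Sigma_1}\nu_1^\perp\cdot\nabla Q\,d\mathcal H^1 .$$
The first integrand is nonnegative, and at bad points it is at least $\sigma_i\delta^2/2-\eta_0$. Since $|\nabla Q|\le3\eta_0$, Lemma 3.2 bounds the last integral below by $-3C_0\eta_0\beta(\chi)$. For small $\eta_0$ we obtain $L_N(\chi)\le\mathcal J(\chi)$. Take expectations and use Lemma 2.1. □

### 5.2 An obstacle problem

For branching $p$ and $z\in\mathbb R^2$, define
$$W(p,z)=\sup_{c\in\mathbb R^2}\Big\{c^\perp\cdot z-\sum_i\sigma_i|a_i(p)+c|\Big\}+\Psi(p)\ \in[0,+\infty]. \tag{14}$$
This is convex in $z$ and positively one-homogeneous in $p$. Since $H(\bar p)$ is positive definite, for $(p,z)$ near $(\bar p,0)$ the equation
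$$\sum_i\sigma_i\frac{a_i(p)+c}{|a_i(p)+c|}=-z^\perp \tag{15}$$
has a smooth solution $c(p,z)$ with $c(p,0)=0$. By concavity it attains the supremum in (14). So $W$ is smooth near $(\bar p,0)$, and
$$\nabla_zW=c^\perp,\qquad W(p,z)=\tfrac12H(p)^{-1}z^\perp\cdot z^\perp+O(|z|^3). \tag{16}$$
We extend $c$ by $c(tp,z)=t\,c(p,z)$ for $t>0$.

**Theorem 5.2.** *There is $\eta>0$ with the following property. Let $v\in C^2(\overline\Omega;S)$ satisfy, for some $t>0$,*
$$\|t^{-1}\nabla v-\bar p\|_{C^1(\overline\Omega)}\le\eta,\qquad v_i\ge t/\eta\quad(i=1,2,3). \tag{17}$$
*Put $\mu=\operatorname{curl}a_1(\nabla v)$. Then*
$$\mathcal J^{**}(v)=\min\Big\{\sum_i\sigma_i\int_\Omega|b_i|\ :\ b_i\in L^1,\ \ \nabla v_i=b_{i-1}-b_i,\ \ \operatorname{curl}b_1\ge0\Big\}, \tag{18}$$
*and*
$$\mathcal J^{**}(v)=J(v)-\min_{R}\int_\Omega \big(W(\nabla v,\nabla R)+\mu R\big)\,dx, \tag{19}$$
*where $R$ ranges over the nonnegative Lipschitz functions that vanish on $\partial\Omega$.*

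Without the constraint on the curl, the right side of (18) would be $J(v)$. Condition (17) holds on a nonempty open subset of $C^2(\overline\Omega;S)$.

*Proof.* Apply Lemma A.1 to $v/t$ and use homogeneity. We obtain $Q\in C^1(\overline\Omega)$, vanishing on $\partial\Omega$ and with $|\nabla Q|\le C\eta$, and $m\in L^\infty(\Omega)$, such that
$$\mu-\operatorname{div}\nabla_zW(\nabla v,\nabla Q)=m,\qquad Q\ge0,\quad m\ge0,\quad mQ=0 .$$
Set
$$c=c(\nabla v,\nabla Q),\qquad b_i=a_i(\nabla v)+c,\qquad N_i=\sigma_i\frac{b_i}{|b_i|},\qquad I=\sum_i\sigma_i\int_\Omega|b_i| .$$
The $b_i$ are continuous, they split $\nabla v$, and $|t^{-1}b_i-a_i(\bar p)|\le C\eta$. By (16), $\operatorname{curl}b_1=m$. By (15), $\sum_iN_i=-(\nabla Q)^\perp$. We show that all the quantities in (18) and (19) equal $I$.

**Step 1: $\mathcal J^{**}(v)\le I$.** For small $\eta$ we have $\det(b_i,b_{i+1})>0$ and $v_i\ge7\operatorname{diam}\Omega\,\max_j\|b_j\|_\infty$. Assume that $0\in\Omega$. Replace $v(x)$ and $b_i(x)$ by $v(\lambda x)$ and $\lambda b_i(\lambda x)$ with $\lambda<1$ close to $1$, and then mollify. This gives smooth uniform approximations which satisfy the hypotheses of Proposition 3.1. The claim follows from Lemma 2.1 and the lower semicontinuity of $\mathcal J^{**}$.

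**Step 2: $\mathcal J^{**}(v)\ge I$.** By (5),
$$I=\sum_i\int N_i\cdot b_i=L_N(v)+\int b_1^\perp\cdot\nabla Q=L_N(v)+\int mQ=L_N(v).$$
Since $|N_i-\bar n_i|\le C\eta$, Proposition 5.1 applies when $\eta$ is small.

**Step 3: formula (18).** The splitting $(b_i)$ is admissible. Let $(b_i')$ be another admissible one. Testing $\operatorname{curl}b_1'\ge0$ with mollifications of $(Q-\varepsilon)^+$, and letting $\varepsilon\to0$, gives $\int(b_1')^\perp\cdot\nabla Q\ge0$. By (5),
$$\sum_i\sigma_i\int|b_i'|\ge\sum_i\int N_i\cdot b_i'\ge L_N(v)=I .$$

**Step 4: formula (19).** By (14), every admissible $R$ satisfies
$$W(\nabla v,\nabla R)\ge c^\perp\cdot\nabla R-\sum_i\sigma_i|b_i|+\Psi(\nabla v),$$
with equality for $R=Q$. Since $\operatorname{curl}c=m-\mu$, integration gives
$$\int \big(W(\nabla v,\nabla R)+\mu R\big)\ \ge\ \int mR+J(v)-I\ \ge\ J(v)-I .$$
Both inequalities are equalities for $R=Q$. □

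### 5.3 The size of the gap

**Corollary 5.3.** *Let $v$ be a $C^2$ map into $S$, defined near $x_0\in\mathbb R^2$. Assume that all $v_i(x_0)>0$ and that $\bar p=\nabla v(x_0)$ is branching, with $\det(\bar p_1,\bar p_2)>0$. Then (18) and (19) hold on $B_r=B_r(x_0)$ for all small $r$. Moreover, with $H$ as in (3) and $\mu^-=\max(-\mu,0)$,*
$$\mathcal J^{**}(v;B_r)-J(v;B_r)=\frac{\pi\,\mu^-(x_0)^2}{8\operatorname{tr}\big(H(\bar p)^{-1}\big)}\,r^4+o(r^4).$$

*Proof.* On the unit disc $B$, the map $v^r(y)=v(x_0+ry)$ satisfies $\|r^{-1}\nabla v^r-\bar p\|_{C^1}=O(r)$. So (17) holds with $t=r$ for small $r$, and scaling back proves the first claim.

By Lemma A.1, the minimizer in (19) for $v^r$ has gradient $O(r)$. Write it as $rR$. Then the gap on $B_r$ equals
$$-r^4\min_R\int_B \Big(r^{-2}\,W\big(\nabla v(x_0+ry),\,r\nabla R\big)+\mu(x_0+ry)R\Big)\,dy ,$$
and we may restrict the minimum to $|\nabla R|\le K$ for any large fixed $K$. By (16), the integral converges uniformly on this class to
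$$\int_B\Big(\tfrac12H(\bar p)^{-1}(\nabla R)^\perp\cdot(\nabla R)^\perp+\mu(x_0)R\Big)\,dy .$$
Let $\tau=\operatorname{tr}(H(\bar p)^{-1})$. Among $R\ge0$ vanishing on $\partial B$, this functional is minimized by $R=\mu^-(x_0)(1-|y|^2)/(2\tau)$. The minimum is $-\pi\mu^-(x_0)^2/(8\tau)$. □

For the quadratic mixture (13) with $\kappa<0$ we have $H=\frac32I$ at the origin, and the gap is $\frac{3\pi}{32}\kappa^2r^4+o(r^4)$.

**Remark 5.4.** In the setting of the corollary, consider a region where $\mu<0$. The gap is positive on small discs, yet it is $o(r^2)$ around every point. By Lebesgue's differentiation theorem it is not the integral of any density. So no local correction of $J$ gives $\mathcal J^{**}$ there, even if it involves higher derivatives of $v$.

## A Solving the obstacle problem

We keep the notation of Section 5. The proof uses the bounded penalization of Lewy and Stampacchia; see [9, Chapter IV].

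**Lemma A.1.** *Let $w\in C^2(\overline\Omega;\mathbb R^3)$ have $\sum_iw_i$ constant, and put $\mu=\operatorname{curl}a_1(\nabla w)$. If $\eta=\|\nabla w-\bar p\|_{C^1}$ is small enough, there are $Q\in C^1(\overline\Omega)$ and $m\in L^\infty(\Omega)$ such that $Q=0$ on $\partial\Omega$, $|\nabla Q|\le C\eta$, and*
$$\mu-\operatorname{div}\nabla_zW(\nabla w,\nabla Q)=m,\qquad Q\ge0,\quad m\ge0,\quad mQ=0 .$$

*Proof.* Let $\overline M=D_z^2W(\bar p,0)$, which is positive definite. The operator $\overline M:D^2$ is an isomorphism from $W^{2,4}\cap W_0^{1,4}(\Omega)$ onto $L^4(\Omega)$ [7, Theorem 9.15]. By a Neumann series the same holds, with a uniform bound on the inverse, for all coefficients uniformly close enough to $\overline M$.

Fix $r_0>0$ so that, for $|p-\bar p|\le r_0$ and $|z|\le r_0$, the function $W$ is smooth and $D_z^2W$ is positive definite and that close to $\overline M$. Assume $\eta\le r_0$, and set
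$$A(x,z)=\nabla_zW(\nabla w(x),z),\qquad M=D_zA,\qquad F=\operatorname{div}_xA .$$
Then $|F|+|\mu|\le C\eta$, and $A(x,z)\cdot z>0$ for $0<|z|\le r_0$.

Let $h_\varepsilon(s)=\min\{1,(1-s/\varepsilon)^+\}$, and let $\mathcal K$ be the set of $R\in C^1(\overline\Omega)$ with $R=0$ on $\partial\Omega$ and $|\nabla R|\le r_0$. For $R\in\mathcal K$, solve
$$M(x,\nabla R):D^2Q=\mu-\mu^+h_\varepsilon(R)-F(x,\nabla R),\qquad Q|_{\partial\Omega}=0 .$$
Then $\|Q\|_{W^{2,4}}\le C\eta$, and $W^{2,4}$ embeds compactly in $C^1(\overline\Omega)$. For small $\eta$, the map $R\mapsto Q$ is therefore a continuous compact map of $\mathcal K$ into itself. Schauder's theorem gives a fixed point $Q_\varepsilon$, which solves
$$\mu-\operatorname{div}A(x,\nabla Q_\varepsilon)=\mu^+h_\varepsilon(Q_\varepsilon).$$

On $\{Q_\varepsilon<0\}$ this reads $\operatorname{div}A(x,\nabla Q_\varepsilon)=-\mu^-\le0$. Testing with $Q_\varepsilon^-$ gives
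$$\int_{\{Q_\varepsilon<0\}}A(x,\nabla Q_\varepsilon)\cdot\nabla Q_\varepsilon\le0,$$
so $Q_\varepsilon\ge0$.

Along a subsequence $\varepsilon\to0$, we have $Q_\varepsilon\to Q$ in $C^1(\overline\Omega)$, and $\mu^+h_\varepsilon(Q_\varepsilon)$ converges weakly-$*$ in $L^\infty$ to some $m\ge0$. The equation and the gradient bound pass to the limit. Finally $mQ=0$, because $0\le Q_\varepsilon h_\varepsilon(Q_\varepsilon)\le\varepsilon$. □
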